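# Kernel k-Means via Shared Tie-Breaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampled centroids reduce an iteration of kernel k-means to about $nk/\varepsilon$ kernel evaluations at error $\varepsilon$. We show that the product of $n$ and $1/\varepsilon$ can be replaced by their sum, up to logarithmic factors, when $k$ is constant and the cluster radius $\rho$ is at most a constant times the least distance between centroids. In near-linear time, the expected *total* distortion is then at most $k\rho^2$ above the cost of exact nearest-centroid assignment. No margin is assumed.

We also bound the kernel evaluations needed to output a $(1+\varepsilon)$-optimal clustering when $n$ is large relative to $k/\varepsilon$. For bounded kernels, if the $k$-th cluster lowers the optimum by $gn$ and $\varepsilon$ is small relative to $g$, the answer is $\tilde\Theta(n/g)$. For unbounded kernels, if $k=2$ and the second cluster at least halves the optimum, it is $\tilde\Theta(n\varepsilon^{-1/4})$.

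## 1 Introduction

Kernel k-means [5] clusters data in an implicit feature space, at a cost of $\Theta(n^2)$ per iteration. The CATS algorithm of Kang, Lim and Jung [11] approximates each centroid in the span of $l$ sampled points. Its expected relative error is at most $1/l$, as for the sample mean [9], and it spends $l$ kernel evaluations on each pair of a point and a cluster.

Later methods [4, 13, 16, 3] have a similar trade-off. The best general bound for outputting a $(1+\varepsilon)$-optimal clustering is $\tilde O(nk/\varepsilon)$ kernel evaluations [13]. Fernández, Woodruff and Yasuda [8] proved that this is tight in the worst case, and obtained $\tilde O(n/\varepsilon)$ for separated Gaussian mixtures. Coresets [10] find good centers faster, but then spend $\mathrm{poly}(k/\varepsilon)$ evaluations to label each point.

In this paper, we present an algorithm called TOSS (**T**ie-breaking **O**ver **S**uccessive **S**amples). Its cost per point is governed by the ratio of the cluster radius to the distances between centroids, and depends only logarithmically on the accuracy. For constant $k$ and a constant ratio, it attains average error $O(\rho^2/n)$ in near-linear time. The bound of [11] needs at least quadratic time to reach this error. We prove that the dependence on the ratio is optimal up to logarithmic factors.

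## 2 Preliminaries

### 2.1 Kernel Methods

Let $\kappa$ be a positive semi-definite kernel with feature map $\phi$. We identify each of the $n$ data points $x$ with $\phi(x)$, so that $x\cdot y=\kappa(x,y)$. The kernel is *bounded* if $\kappa(x,x)\le1$ on the data, as for the Gaussian kernel. Kernel evaluations and operations on real numbers take unit time. The notation $\tilde O$ hides powers of $\log(n/\varepsilon)$.

### 2.2 Kernel k-Means

Let $2\le k\le n$. A clustering $\bar C=\{C_1,\dots,C_k\}$ with centroids $m_j$ has distortion $D(\bar C)=\sum_j\sum_{x\in C_j}\|x-m_j\|^2$. We write $\mathrm{OPT}_k$ for the minimum distortion. Output clusterings may have empty clusters.

Given any centers $m_1,\dots,m_k$, define
$$d_j(x)=\|x-m_j\|^2,\qquad L=\sum_x\min_j d_j(x),\qquad \Delta_j=\min_{i\ne j}\|m_i-m_j\|.$$
Expanding squares shows that every clustering $\bar C'$ satisfies
$$D(\bar C')=\sum_j\sum_{x\in C_j'}d_j(x)-\sum_j\frac{\|V_j\|^2}{|C_j'|},\qquad V_j=\sum_{x\in C_j'}(x-m_j),\tag{1}$$
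where empty clusters are omitted. We call the last sum the *recentering gain*. An exact iteration assigns each point to the nearest centroid of $\bar C$, so it guarantees $D(\bar C')\le L\le D(\bar C)$.

Let $\rho$ be the largest distance from a point to its own centroid in $\bar C$. Our running time depends on
$$\Gamma=\sum_{j=1}^k\left(1+\frac{\rho^2}{\Delta_j^2}\right).$$

A small $\Gamma$ does not require separated clusters: a constant fraction of the points may lie on the boundaries. It suffices that the clustering makes real use of all $k$ clusters. Merging $C_j$ with its nearest neighbor gives $\mathrm{OPT}_{k-1}\le D(\bar C)+|C_j|\Delta_j^2$. Hence, whenever $D(\bar C)<\mathrm{OPT}_{k-1}$,
$$\Gamma\le k+\frac{n\rho^2}{\mathrm{OPT}_{k-1}-D(\bar C)}.$$

## 3 Algorithm

We start from two known tools. Kernel thinning [6, 14], which builds on the self-balancing walk [1], selects $l$ points whose average approximates squared distances to a centroid within $\tilde O(\rho^2/l)$ for nearby points. Successive elimination [7, 2] refines an estimate only while the nearest centroid remains in doubt.

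These tools alone do not suffice, because many points may stay in doubt down to very small tolerances. Margin conditions [12] exclude this case by assumption. Our new step handles it directly.

Suppose that $u$ points are tied, up to tolerance $\gamma$, between cluster $j$ and other clusters. We toss *one* coin and send either all of them or none of them to $j$. This raises the first sum in Eqn (1) by at most $4\gamma u$. Because the points move together, the expected recentering gain is $\Omega(u^2\Delta_j^2/n)$. A large tie therefore pays for itself. A small tie has $O(n\gamma/\Delta_j^2)$ points, each costing $\tilde O(\rho^2/\gamma)$ to refine, so $\gamma$ cancels from the running time. Hartigan's method [15] also exploits the recentering gain, one point at a time.

**Algorithm 1** TOSS Assignment

**Input:** Centers $m_j$, bounds $0<\delta_j\le\Delta_j$, candidate sets $A(x)$ containing the indices of the nearest centers, tolerances $\gamma_0$ and $\gamma_*$

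**Output:** A clustering $\bar C'$

1. For $\gamma=\gamma_0,\ \gamma_0/2,\ \dots,\ \gamma_*$:
   - (a) For each unassigned $x$, estimate $d_j(x)$ within $\pm\gamma$ for all $j\in A(x)$. Delete the candidates whose estimate exceeds the smallest by more than $2\gamma$. If one candidate remains, assign $x$ to it.
   - (b) For $j=1,\dots,k$, let $B$ be the set of currently unassigned points with $j\in A(x)$. If $|B|\ge200n\gamma/\delta_j^2$, toss one fair coin. On heads, assign all of $B$ to $j$. On tails, assign each $x\in B$ to the first element of $A(x)\setminus\{j\}$.
2. Assign each remaining point to its first candidate.

Appendix A shows how to compute the inputs and the estimates, without knowing $\rho$ or $\Gamma$ in advance.

### 3.1 Analysis

We first bound the cost and the error of one iteration. The proof is in Appendix A.

**Theorem 1.** *Let $\bar C$ have $k$ nonempty clusters with distinct centroids, and let $0<\varepsilon\le1$. With probability at least $1-n^{-10}$ over its samples, TOSS runs in time $\tilde O\big(\Gamma(n+k/\varepsilon)\big)$ and satisfies*
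$$E[D(\bar C')]\le L+\varepsilon n\rho^2,$$
*where the expectation is over its coins.*

For example, $\varepsilon=k/n$ gives time $\tilde O(\Gamma n)$ and $E[D(\bar C')]\le L+k\rho^2$. The error is the worst-case cost of one point per cluster, however large $n$ is.

The same procedure labels the data from near-optimal centers. The proof is in Appendix B.

**Theorem 2.** *Given $0<\varepsilon\le g\le1$, an algorithm outputs, with probability at least $2/3$, a clustering of distortion at most $(1+\varepsilon)\mathrm{OPT}_k$ within the following numbers of kernel evaluations.*

*(a) If the kernel is bounded and $\mathrm{OPT}_{k-1}-\mathrm{OPT}_k\ge gn$, it uses*
$$\tilde O(n/g)+\mathrm{poly}(k/\varepsilon).$$

*(b) For any kernel, if $\mathrm{OPT}_{k-1}\ge(1+g)\mathrm{OPT}_k$, it uses*
$$\tilde O\big(nk+n\sqrt k\,g^{-3/4}\varepsilon^{-1/4}\big)+\mathrm{poly}(k/\varepsilon).$$

*The running time obeys the same bounds, apart from solving one weighted instance of size $\mathrm{poly}(k/\varepsilon)$ exactly.*

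The hypothesis of (a) is mild. Suppose that $k$ balls of radius $a$, with centers at least $6a$ apart, each contain at least $pn$ points. Any $k-1$ centers are all at distance at least $3a$ from the center of some ball. Adding that center saves at least $3pa^2n$, whatever the other points are. Thus $g$ stays bounded away from zero, with high probability, for large samples from any fixed distribution whose support in feature space has at least $k$ points.

## 4 Lower Bounds

The following theorem, proved in Appendix C, shows that the leading terms above cannot be improved in general. Its instances adapt the block construction of [8].

**Theorem 3.** *Consider randomized algorithms that access the data through adaptive kernel evaluations and succeed with probability at least $2/3$.*

*(a) Let $c=2^{-20}$, let $k\ge2$ and $s\ge1$ be integers, and let $n$ be a multiple of $2^{18}ks$. Outputting a clustering of distortion at most $\mathrm{OPT}_k+cn/s$ requires $\Omega(nks)$ evaluations. This holds even if the kernel is bounded, $\mathrm{OPT}_{k-1}-\mathrm{OPT}_k\ge3n/(4ks)$, and the algorithm is given a clustering with $\Gamma\le3ks$ and $L\le\mathrm{OPT}_k+cn/(8s)$.*

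*(b) Let $k=2$. For every sufficiently small $\varepsilon$ and infinitely many $n$, outputting a $(1+\varepsilon)$-optimal clustering for general kernels requires $\Omega(n\varepsilon^{-1/4})$ evaluations, even if $\mathrm{OPT}_1\ge2\,\mathrm{OPT}_2$.*

Part (a) matches the term $n/g$ in Theorem 2(a). By Markov's inequality applied to $D-\mathrm{OPT}_k$, it also matches the term $\Gamma n$ in Theorem 1 for $\varepsilon\le c/(32s)$. Taking $s=\Theta(1/\varepsilon)$ recovers the bound of [8], on instances whose centroids are only $\Theta(\sqrt\varepsilon)$ apart. Part (b) shows that the exponent $1/4$ in Theorem 2(b) is exact.

We do not claim that the terms independent of $n$ are optimal. Theorem 1 matches the descent guarantee $L$ of an exact iteration, up to its stated error, but need not reproduce that iteration's partition. The results are theoretical, and we have not tested them experimentally.

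## Appendix A: Proof of Theorem 1

The first lemma holds for arbitrary centers and does not need bounded data.

**Lemma 1.** *Fix the estimates used by Algorithm 1, and suppose that each is within its tolerance. Let $H=\sum_j\delta_j^{-2}$. After the round with tolerance $\gamma$:*

*(i) every candidate $j$ of an unassigned point $x$ has $d_j(x)\le\min_i d_i(x)+4\gamma$;*

*(ii) each $j$ is a candidate of fewer than $200n\gamma/\delta_j^2$ unassigned points.*

*Moreover, $E[D(\bar C')]\le L+800n\gamma_*^2H$.*

*Proof.* The estimate of a nearest center exceeds any other estimate by at most $2\gamma$, so a nearest center is never deleted. The inequality in (i) therefore holds for all candidates that survive step (a). Statement (ii) is enforced by step (b).

Call a set $B$ that receives a coin a *batch*, and let $\gamma_B$ be its tolerance. The batches and candidate sets do not depend on the outcomes of the coins. Points assigned in step (a) go to a nearest center, and at most $200n\gamma_*H$ points reach step 2. So the first sum in Eqn (1) is always at most
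$$L+\sum_B4\gamma_B|B|+800n\gamma_*^2H.\tag{2}$$

Let $N_i$ be the number of points assigned to $i$ under at least one outcome of the coins. Then $|C_i'|\le N_i$. Each point has at most two possible destinations, so $\sum_iN_i\le2n$. Writing the coins as independent signs $\xi_B$, we have
$$V_i=E[V_i]+\sum_B\xi_Bz_{B,i}$$
for fixed vectors $z_{B,i}$. Omitting indices with $N_i=0$, the expected recentering gain is at least
$$\sum_i\frac{E\|V_i\|^2}{N_i}\ge\sum_B\sum_i\frac{\|z_{B,i}\|^2}{N_i}.\tag{3}$$

Consider a batch $B$ formed for cluster $j$. For $i\ne j$, let $B_i$ be its points that go to $i$ on tails. Then $z_{B,i}=\pm\frac12\sum_{x\in B_i}(x-m_i)$. Since $|B|\le n$, the threshold in step (b) forces $\gamma_B\le\delta_j^2/200$. Hence each $x\in B_i$ satisfies
$$(x-m_i)\cdot(m_j-m_i)=\frac{\|m_j-m_i\|^2+d_i(x)-d_j(x)}2\ge\frac{\|m_j-m_i\|^2-4\gamma_B}2\ge\frac25\|m_j-m_i\|^2.$$
Projecting onto $m_j-m_i$ gives $\|z_{B,i}\|\ge|B_i|\delta_j/5$. By the Cauchy–Schwarz inequality,
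$$\sum_{i\ne j}\frac{\|z_{B,i}\|^2}{N_i}\ge\frac{\delta_j^2}{25}\cdot\frac{|B|^2}{2n}\ge4\gamma_B|B|.$$
Thus Eqn (3) cancels the middle term of Eqn (2). □

Next we construct the samples. The following lemma is a form of Compress [14] with the halving step of [1, 6]. We include its proof for completeness. Put $\lambda=40\ln n$ and $\Lambda=\lambda^{3/2}$.

**Lemma 2.** *Let $\pi$ be a distribution on vectors of norm at most 1, with mean $\mu$, and let $l\le n$ be a power of two. Using $\tilde O(l^2)$ samples, inner products and other operations, one can select $l$ vectors from the support of $\pi$, possibly with repetitions, whose average $\tilde\mu$ satisfies*
$$\Pr\big[\,|z\cdot(\tilde\mu-\mu)|>\Lambda\|z\|/l\,\big]\le4n^{-18}$$
*for every fixed $z$.*

*Proof.* For $l=1$, draw one sample. Otherwise, make four independent recursive calls of size $l/2$, obtaining $v_1,\dots,v_{2l}$. Put $u_t=(v_{2t-1}-v_{2t})/2$ and $w_0=0$. For $t=1,\dots,l$, draw a sign $\eta_t$ whose mean is $-w_{t-1}\cdot u_t/\lambda$, clipped to $[-1,1]$, and set $w_t=w_{t-1}+\eta_tu_t$. Keep $v_{2t-1}$ if $\eta_t=1$, and $v_{2t}$ otherwise. This changes the average by $w_l/l$. The cost satisfies $T(l)=4T(l/2)+O(l^2)$.

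Condition on the inputs of one call. Define an *ideal* walk that, whenever clipping would occur, sets $\eta_t$ equal to the unclipped mean. Couple it with the real walk until the first clipping. The ideal walk satisfies
$$w_t=w_{t-1}-(w_{t-1}\cdot u_t)u_t/\lambda+\zeta_tu_t,$$
where $\zeta_t$ is conditionally centered and lies in an interval of length 2. Let $z'=z-(z\cdot u_t)u_t/\lambda$. Then $\|z'\|^2\le\|z\|^2-(z\cdot u_t)^2/\lambda$, and Hoeffding's lemma gives
$$E[e^{z\cdot w_t}]\le e^{(z\cdot u_t)^2/2}\,E[e^{z'\cdot w_{t-1}}].$$
By induction, for all $z$,
$$E[e^{z\cdot w_t}]\le e^{\lambda\|z\|^2/2}.\tag{4}$$
In particular, $|w_{t-1}\cdot u_t|>\lambda$ has probability at most $2e^{-\lambda/2}$. The recursion has at most $l^2$ steps in total. So all real and ideal walks agree, except with probability $2l^2e^{-\lambda/2}$.

For each power of two $b\le l$, there are $(l/b)^2$ calls of size $b$. Each contributes its final vector $w$ to $\tilde\mu-\mu$ with coefficient $b/l^2$. For $b=1$, this vector is the sample minus $\mu$, which also satisfies Eqn (4). At each level, the squared coefficients sum to $l^{-2}$.

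Replace every walk in this sum by its ideal version, and apply Eqn (4) conditionally, one call at a time. The inner product of the resulting sum with $z$ is sub-Gaussian with variance parameter
$$\lambda(1+\log_2l)\|z\|^2/l^2\le\lambda^2\|z\|^2/l^2.$$
Its absolute value exceeds $\Lambda\|z\|/l$ with probability at most $2e^{-\lambda/2}$. The total failure probability is at most $2(l^2+1)n^{-20}\le4n^{-18}$. □

We now prove the theorem. If the procedure below performs more than $n^2$ operations, we stop it and run an exact iteration in time $O(n^2)$. The coins can be tossed at the very end, so this decision does not depend on them. This cap also ensures that only sample sizes $l\le n$ are used.

**Normalization.** If $\rho=0$, return $\bar C$. Otherwise, pick any $o_j\in C_j$ and rescale so that $\max_j\max_{x\in C_j}\|x-o_j\|=1$. Then $\|m_j-o_j\|\le1$ and $1/2\le\rho\le2$. So the set $A(x)=\{j:\|x-o_j\|\le3\}$ contains all nearest centroids. Computing these sets takes $O(nk)$ time.

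**Estimates.** When a sample of size $l$ is first needed for $C_j$, apply Lemma 2 to the uniform distribution on $C_j-o_j$. This gives an average $\tilde m_{j,l}$ of $l$ points of $C_j$, whose squared norm we cache. Put $e_{j,l}=\tilde m_{j,l}-m_j$. By a union bound, with probability at least $1-n^{-10}$,
$$|(x-o_j)\cdot e_{j,l}|\le\Lambda\|x-o_j\|/l\tag{5}$$
for all data points $x$, all $j$, and all powers of two $l\le n$. Assume this event, and let $\gamma(l)=20\Lambda/l$.

Both $m_j$ and $\tilde m_{j,l}$ are convex combinations of points of $C_j$. So for $j\in A(x)$, Eqn (5) gives
$$\big|\|x-\tilde m_{j,l}\|^2-d_j(x)\big|=|(2x-m_j-\tilde m_{j,l})\cdot e_{j,l}|\le(6+1+1)\Lambda/l\le\gamma(l).$$
An estimate with tolerance $\gamma(l)$ therefore takes $O(l)$ time.

**Distances between centroids.** If $\|o_i-o_j\|>3$, then $\|m_i-m_j\|>1$, and we set $\delta_{ij}=1$.

Otherwise, let $F_l=\|\tilde m_{i,l}-\tilde m_{j,l}\|^2$. By Eqn (5), each of $m_i-m_j$ and $\tilde m_{i,l}-\tilde m_{j,l}$ has inner product at most $5\Lambda/l$ in absolute value with each of $e_{i,l}$ and $e_{j,l}$. Hence $F_l$ is within $\gamma(l)$ of $\|m_i-m_j\|^2$. Double $l$ until $F_l\ge2\gamma(l)$, and set $\delta_{ij}^2=\min\{1,F_l/2\}$.

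In both cases,
$$\tfrac13\min\{1,\|m_i-m_j\|^2\}\le\delta_{ij}^2\le\min\{1,\|m_i-m_j\|^2\}.$$
Let $\delta_j=\min_{i\ne j}\delta_{ij}$. Then $\delta_j\le\Delta_j$ and $k\le H\le12\Gamma$. The doubling stops at the latest when $3\gamma(l)\le\|m_i-m_j\|^2$. One pair thus costs $\tilde O(\delta_{ij}^{-4})\le\tilde O(\delta_i^{-2}\delta_j^{-2})$, and all pairs together cost $\tilde O(\Gamma^2)$.

**Assignment.** Run Algorithm 1 with tolerances $\gamma(1),\gamma(2),\gamma(4),\dots$. Stop at the first $l_*$ with $800\gamma(l_*)^2H\le\varepsilon/4$. By Lemma 1,
$$E[D(\bar C')]\le L+\varepsilon n/4\le L+\varepsilon n\rho^2.$$

The samples cost $\tilde O(kl_*^2)=\tilde O(k\Gamma/\varepsilon)$. The first round costs $O(nk)$. By Lemma 1(ii), the round after tolerance $\gamma(l)$ costs
$$O(nk)+200n\gamma(l)H\cdot O(l)=\tilde O(n\Gamma).$$
There are $O(\log n)$ rounds. With the cap, the term $\Gamma^2$ contributes at most $\tilde O(\min\{\Gamma^2,n^2\})\le\tilde O(\Gamma n)$. This proves Theorem 1. □

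## Appendix B: Proof of Theorem 2

We use Theorem 3.1 of [10]. For any kernel, it constructs in time $\tilde O(nk)$ a positively weighted subset of $N=\mathrm{poly}(k/\varepsilon')$ data points. With high constant probability, which we take to be $0.9$, this *coreset* preserves the cost of every set of $k$ centers in feature space within a factor $1\pm\varepsilon'$.

Take $\varepsilon'=\varepsilon/100$ and assume this event. Moving centers to infinity shows that the costs of $k-1$ centers are also preserved, and that the total weight is at most $(1+\varepsilon')n$.

**Centers.** Read the kernel matrix of the coreset and cluster it optimally. Let the clusters have weights $W_j$, centroids $m_j$ and mean squared radii $\sigma_j^2$. Put $D_S=\sum_jW_j\sigma_j^2$, and let $L$ be the cost of these centers on all the data. Then
$$D_S\le(1+\varepsilon')\mathrm{OPT}_k,\qquad L\le(1+3\varepsilon')\mathrm{OPT}_k.$$

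Let $Z=n$ in case (a), and $Z=\mathrm{OPT}_k$ in case (b). In both cases $\mathrm{OPT}_k\le Z$. If $Z=0$, the centers are data points and exact assignment costs $O(nk)$, so assume $Z>0$. Deleting $m_j$ raises the coreset cost by at most $W_j\Delta_j^2$. Hence
$$W_j\Delta_j^2\ge(1-\varepsilon')\mathrm{OPT}_{k-1}-(1+\varepsilon')\mathrm{OPT}_k\ge gZ/2.$$
In particular, the clusters are nonempty and have distinct centroids. Summing gives
$$\sum_j\frac1{\Delta_j^2}\le\frac{3n}{gZ},\qquad\sum_j\frac{\sigma_j^2}{\Delta_j^2}\le\frac3g.\tag{6}$$
In case (a) we have $\Delta_j\le2$, so $k\le12/g$ and terms $\tilde O(nk)$ are within the claimed bound. We may therefore also assume $D_S>0$ in that case.

Put $r(x)^2=\min_jd_j(x)$. In an optimal clustering, every coreset point is assigned to a nearest center. Thus $\sigma_j^2\le L$, and clearly $r(x)^2\le L$.

**Estimates.** Write $m_j=\sum_yp_y\,y$, using the normalized weights of its cluster. Let $o_j$ be the point of that cluster nearest to $m_j$. Then $\|o_j-m_j\|\le\sigma_j$ and
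$$\tau_j:=\sum_yp_y\|y-o_j\|\le2\sigma_j.$$
If $\tau_j=0$, distances to $m_j$ can be computed exactly in constant time. Otherwise, apply Lemma 2 to the distribution that selects the unit vector $(y-o_j)/\|y-o_j\|$ with probability $p_y\|y-o_j\|/\tau_j$. Its mean is $(m_j-o_j)/\tau_j$.

Set $\tilde m_{j,l}=o_j+\tau_j\tilde\mu$. With probability at least $1-n^{-10}$, Eqn (5) holds with an extra factor $\tau_j$ on the right. Both $m_j-o_j$ and $\tilde m_{j,l}-o_j$ are $\tau_j$ times a convex combination of the unit vectors above. Therefore
$$\big|\|x-\tilde m_{j,l}\|^2-d_j(x)\big|\le2\Lambda\tau_j(\|x-o_j\|+\tau_j)/l.$$
For each estimate, use the least power of two $l$ that makes the right side at most $\gamma$. If this exceeds $N$, use $m_j$ itself. After $\mathrm{poly}(k/\varepsilon)$ preprocessing, up to logarithmic factors in time, an estimate costs
$$\tilde O\Big(1+\sigma_j\big(\sqrt{d_j(x)}+\sigma_j\big)/\gamma\Big).\tag{7}$$

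**Error.** Run Algorithm 1 with $\delta_j=\Delta_j$, $\gamma_0=2D_S\ge L$, and $A(x)=\{j:\|x-o_j\|\le2\sqrt{\gamma_0}\}$. These sets contain the nearest centers. Stop at the first tolerance $\gamma_*\le\gamma_0\sqrt{\varepsilon g}/(2000n)$. Lemma 1 and Eqn (6) give
$$E[D(\bar C')]\le L+\varepsilon'\mathrm{OPT}_k\le(1+4\varepsilon')\mathrm{OPT}_k.$$
Since $D(\bar C')\ge\mathrm{OPT}_k$, Markov's inequality bounds the probability of exceeding $(1+\varepsilon)\mathrm{OPT}_k$ by $0.04$. The overall success probability is at least $2/3$.

**Cost.** There are $O(\log(n/\varepsilon))$ rounds. By Eqn (7), the first costs $\tilde O(nk)$.

After a round with tolerance $\gamma$, let $U_j$ be the set of unassigned points with candidate $j$. By Lemma 1, we have $|U_j|\le200n\gamma/\Delta_j^2$, and $d_j(x)\le r(x)^2+4\gamma$ on $U_j$. Up to logarithmic factors, the next round therefore costs
$$nk+\sum_j\frac{|U_j|\sigma_j^2}{\gamma}+\sum_j\frac{\sigma_j}{\gamma}\sum_{x\in U_j}r(x).$$
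The second term is $O(n/g)$ by Eqn (6).

In case (a), $\sigma_jr(x)\le2$, so the third term is $O(n\sum_j\Delta_j^{-2})=O(n/g)$.

In case (b), we use $\sum_{x\in U_j}r(x)\le\sqrt{|U_j|L}$. The third term is then at most
$$O\big(\sqrt{nL/\gamma}\big)\sum_j\frac{\sigma_j}{\Delta_j}\le O\big(\sqrt{nL/\gamma_*}\big)\sqrt{3k/g}=O\big(n\sqrt k\,g^{-3/4}\varepsilon^{-1/4}\big).$$
This also dominates $n/g$, because $\varepsilon\le g$. □

## Appendix C: Proof of Theorem 3

In both instances, every point has one of $M$ *types*, and the types are divided into $k$ equal *blocks*. The algorithm knows the types of all but $h$ *hidden* points. The assignment $T$ of types to hidden points is uniform, subject to each type occurring $h/M$ times. A kernel evaluation can be answered by testing whether two points have the same type.

By averaging, it suffices to consider deterministic algorithms that succeed with probability at least $2/3$ over $T$.

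**Lemma 3.** *Suppose that such an algorithm makes at most $Q=hM/96$ queries. Choose a uniform ordered pair $(x,y)$ of hidden points in different blocks, and obtain $T'$ by exchanging their types. Then $(T',x,y)$ has the same law as $(T,x,y)$. With probability at least $1/6$, the algorithm succeeds on both inputs and returns the same clustering.*

*Proof.* The exchange is an involution on a set of equally likely triples, which proves the first claim.

Call a query *crossing* if it compares $x$ with a point of the type of $y$, or $y$ with a point of the type of $x$. Given $T$ and $x$, the type of $y$ is uniform over at least $M/2$ values. On average, $x$ takes part in at most $2Q/h$ queries. The same holds with $x$ and $y$ interchanged. So a run contains a crossing query with probability at most $8Q/(hM)=1/12$.

The first query on which the two runs receive different answers is crossing in one of them. The runs therefore agree with probability at least $5/6$. Subtracting the two failure probabilities leaves $1/6$. □

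**Part (a).** Let $M=ks$ and $q=n/(2M)$. Take orthonormal vectors $e_t$ for the types and $f_j$ for the blocks. For each type $t$ in block $j$, include $q$ copies of each of
$$e_t\qquad\text{and}\qquad\tfrac12e_t+\sqrt{3/(4s)}\,f_j.$$
All norms are at most 1. Put $p=2^{-12}$ and $h=pn$, and hide $h/M$ copies of each $e_t$.

Consider the scatter operator $\sum_xxx^\top$ of one block. On the span of $f_j$ and $s^{-1/2}\sum_te_t$, it has the matrix
$$\frac q4\begin{pmatrix}3&\sqrt3\\ \sqrt3&5\end{pmatrix},$$
with eigenvalues $3q/2$ and $q/2$. Its other nonzero eigenvalues equal $5q/4$. The Gram matrix $K$ is block diagonal with row sums $3q/2$, so the block indicators span its top eigenspace. Let $P_*$ be the projection onto that space. Then
$$K\preceq\tfrac{5q}4I+\tfrac q4P_*.$$

If $P$ projects onto the cluster indicators of a clustering, its distortion is $D=\mathrm{Tr}(K)-\mathrm{Tr}(PK)$. It follows that the blocks are optimal, and that $\mathrm{OPT}_{k-1}-\mathrm{OPT}_k\ge3q/2=3n/(4ks)$.

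Let $\psi_x$ be the fraction of the cluster of $x$ that lies outside the block of $x$. Since $\mathrm{Tr}(PP_*)=\frac kn\sum_x(1-\psi_x)$, we obtain
$$D-\mathrm{OPT}_k\ge\frac q4\big(k-\mathrm{Tr}(PP_*)\big)=\frac1{8s}\sum_x\psi_x.\tag{8}$$

The clustering given to the algorithm does not depend on $T$. Cluster $j$ consists of the known points of block $j$ and a fixed set of $h/k$ hidden points. Any sum of $h/k$ hidden points has squared norm at most $h^2/(kM)$, and two such sums have nonnegative inner product. So each centroid is within squared distance $2p^2/s$ of the corresponding block centroid. This gives
$$L\le\mathrm{OPT}_k+2p^2n/s=\mathrm{OPT}_k+cn/(8s).$$
The block centroids are at distance $\sqrt{3/(2s)}$ from one another, so $\Delta_j^2\ge1/s$. All inner products are nonnegative, so $\rho^2\le2$. Hence $\Gamma\le3ks$.

Suppose that the algorithm makes at most $hM/96$ queries. Let $n_x$ be the size of the output cluster of $x$. On the event of Lemma 3, each point of this cluster other than $x$ and $y$ lies outside the block of $x$ in at least one of the two inputs. Thus $\psi_x(T)+\psi_x(T')\ge1-2/n_x$. Since $E[1/n_x]\le k/h\le1/64$,
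$$2E[\psi_x\mathbf 1_{\text{success}}]\ge\tfrac16-\tfrac1{32}>\tfrac18.$$
Some successful run therefore has $\sum_x\psi_x\ge h/16$. By Eqn (8), its excess distortion is at least $h/(128s)=2cn/s$, a contradiction. So more than $hM/96=\Omega(nks)$ queries are needed.

**Part (b).** Let $R$ be the largest multiple of 40 with $\varepsilon R^4\le500$, and assume $\varepsilon$ is small enough that $R\ge40$. Put $M=R^3/8000$, let $n$ be a multiple of $R^2M$, and put $h=n/R^2$. Label the two blocks by signs $\beta(t)=\pm1$. Take orthonormal vectors $f,e_1,\dots,e_M$. Each type $t$ has $(n-h)/M$ known points at $10\beta(t)f+e_t$, and $h/M$ hidden points at $Re_t$.

Let $D_*$ be the distortion of the block clustering. Using the centers $\pm10f$ shows that $D_*\le2.1n$. Also $\mathrm{OPT}_1\ge100(n-h)\ge2\,\mathrm{OPT}_2$. The block centroids are
$$m_\pm=\pm10(1-h/n)f+\nu\sum_{\beta(t)=\pm1}e_t,\qquad\text{where }2/M\le\nu\le3/M.$$
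They have equal norms, at most $\sqrt{101}$. Assigning a point to the wrong one of these centroids raises its squared distance by at least 399 if it is known, and by at least $4R/M$ if it is hidden.

Consider a successful output. Its distortion satisfies $D\le D_*+2.1\varepsilon n\le2.2n$. Label its clusters $+$ and $-$ so as to minimize the number $a$ of misplaced known points. This labeling depends only on the output. Let $b$ be the number of misplaced hidden points.

A cluster containing $n_+$ and $n_-$ known points of the two signs costs at least $200\min\{n_+,n_-\}$ in the coordinate $f$. Hence $200a\le D$, so $a\le0.011n$, and both clusters have at least $n/3$ points.

Apply Eqn (1) with the centers $m_\pm$. The vectors $V_\pm$ vanish for the block clustering, so only misplaced points contribute to them. Each type has $h/M$ hidden points, which gives
$$\|V_\pm\|\le21a+11b+R\sqrt{bh/M}.$$
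The recentering gain is therefore at most
$$\frac{18}n\left(441a^2+121b^2+\frac{R^2bh}M\right)\le88a+b\left(\frac{2178}{R^2}+\frac{18}M\right)\le88a+\frac{bR}M.$$
It follows that $D-D_*\ge3bR/M$. Every successful run thus has
$$b\le0.7\,\varepsilon nM/R=0.7\,h\,\varepsilon R^4/8000<h/12.$$

Suppose that the algorithm makes at most $hM/96$ queries. On the event of Lemma 3, the point $x$ receives the same label in both runs but has opposite signs. It is therefore misplaced in one successful run. This gives $E[b\,\mathbf 1_{\text{success}}]\ge h/12$, a contradiction. So more than $hM/96=\Omega(nR)=\Omega(n\varepsilon^{-1/4})$ queries are needed. □
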